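\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\V}{\mathcal{V}_r}
\newcommand{\Gw}{\mathbb{G}_w^*}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[A short proof of local weak convergence]{A short proof of the local weak convergence of sparse random uniform hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 05C65; Secondary 05C80, 05C50}
\keywords{Random hypergraphs; Local weak limit; Galton--Watson measure; Limiting spectral distribution}

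\begin{document}

\begin{abstract}
Fix $1\le r<k$ and $\lambda>0$, and let $H_n$ be the random $k$-uniform hypergraph on $n$ vertices whose hyperedges are present independently with probability $p$, where $\binom{n-r}{k-r}p\to\lambda$. A theorem of Adhikari and Parui states that the weighted line graph of $H_n$ on the $r$-sets converges locally, almost surely, to the $(\binom kr-1)$-block Galton--Watson measure with Poisson$(\lambda)$ offspring. We give a short and elementary proof. It rests on a lower bound for the number of copies of a fixed tree, and on the fact that one hyperedge changes by at most a constant the number of roots whose neighbourhood is that tree. It needs no exploration process, no coupling, and no estimate on cycles, overlapping hyperedges or large degrees. We also give a short derivation of the limiting spectral distribution in the same regime.
\end{abstract}

\maketitle

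\section{Introduction}

Trees have been central to the study of sparse random graphs since the work of Erd\H{o}s and R\'enyi \cite{ER}. Local weak convergence, due to Benjamini and Schramm \cite{BS} and to Aldous and Steele \cite{AS}, makes their role precise. When $np\to\lambda$, the graph $\mathcal G(n,p)$ seen from a uniform vertex converges to the Galton--Watson tree with Poisson$(\lambda)$ offspring; see \cite[Chapter 3]{Bor} and \cite[Chapter 2]{vdH}.

Similar limits exist in higher dimensions. Linial and Peled \cite{LP} used the local limit of the Linial--Meshulam complex to study its homology, and Adhikari, Kumar and Saha \cite{AKS} proved that its line graph converges almost surely to a block Galton--Watson measure. See \cite{DK} for recent work on local convergence of random complexes. Adhikari and Parui \cite{AP} placed graphs and complexes in one family. Given a $k$-uniform hypergraph, they join two $r$-sets by an edge whose weight is the number of hyperedges containing both. Their main result \cite[Theorem 3.3]{AP} identifies the almost sure local limit of this graph when the hyperedges are independent and an $r$-set lies in $\lambda$ of them on average. We know of no other treatment of general $r$.

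The argument in \cite{AP}, like that in \cite{Bor}, runs a breadth-first exploration and couples its offspring numbers with Poisson variables. It bounds the probability of each way in which the explored hypergraph can fail to be a tree. It then bounds the total number of hyperedges and applies the Azuma--Hoeffding inequality.

In this article we give a proof in which none of these exceptional events has to be estimated. Fix a finite ordered block tree $T$, and let $Z_T$ be the number of roots whose neighbourhood is exactly $T$. There are two steps.
\begin{enumerate}
\item A greedy count of the copies of $T$ shows that the expected proportion of such roots is asymptotically \emph{at least} the Galton--Watson probability of $T$.
\item In \emph{every} hypergraph, adding or deleting a hyperedge changes $Z_T$ by at most a constant independent of $n$. Hence $Z_T$ is exponentially concentrated.
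\end{enumerate}
Lower bounds suffice because the Galton--Watson probabilities add up to one, which leaves no mass for cycles, weights larger than one, or degrees escaping to infinity. All values of $r$ and $\lambda$ are handled together. The second step replaces the increment bounds of \cite[Sections 4.2 and 5.2]{AP}. Those bounds contain the sum $\sum_{j\le 3n\lambda/(2k)}\lambda^j$, which stays bounded only for $\lambda<1$.

The ingredients have precedents. Computing the probability of an ordered tree directly is the approach to $\mathcal G(n,p)$ in \cite[Chapter 2]{vdH}, where a second moment calculation then gives convergence in probability. Controlling differences by the degrees of the target tree, rather than those of the random graph, is the device of Dembo and Montanari \cite[Lemma 2.4]{DM} for the configuration model. Viewing the $k$-sets as a regular hypergraph with small codegrees on the $r$-sets is standard in packing problems \cite{FR}. Our concentration inequality is a known Bernstein-type form of the method of bounded differences \cite{McD}, and we include its proof. Our contribution is to combine these ideas in a one-sided argument that proves the full theorem. Beyond elementary probability, it uses only the Portmanteau theorem.

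Local convergence also determines the limiting spectral distribution of the adjacency matrix \cite[Theorem 3.5]{AP}. We derive this by the resolvent method of Bordenave and Lelarge \cite{BL}. For self-adjointness we use the fact that vertices of large degree form subcritical clusters, an idea applied to Galton--Watson trees in \cite{BLS}. Unimodularity and von Neumann algebras are not needed.

Section \ref{sec:prelim} contains the definitions, and Section \ref{sec:results} the statements. Local convergence is proved in Section \ref{sec:local}, and spectral convergence in Section \ref{sec:spectral}.

\section{Preliminaries}\label{sec:prelim}

We mostly keep the notation of \cite{AP}.

\subsection{Random hypergraphs and their line graphs}
We write $H_n\in H(n,k,p)$ if $H_n$ is a random family of $k$-subsets of $[n]$, called hyperedges, which contains each $k$-set independently with probability $p$. For $1\le r\le k-1$, let $\V$ be the set of $r$-subsets of $[n]$. The \emph{$r$-set weighted line graph} $G_r(H)$ of a $k$-uniform hypergraph $H$ has vertex set $\V$. Two distinct $r$-sets are adjacent if some hyperedge contains both, and the weight of this edge is the number of such hyperedges.

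\subsection{The local topology}
Let $\Gw$ be the set of connected, locally finite, rooted weighted graphs, up to isomorphisms preserving the root and the weights. For $g\in\Gw$, the \emph{$t$-ball} $g_t$ is the rooted weighted subgraph induced by the vertices within graph distance $t$ of the root. The distance between $g$ and $g'$ is $1/(1+\sup\{t: g_t\cong g'_t\})$. We write $(G,o)$ for the component of $o$ in $G$, rooted at $o$, and put
\[
U_r(H)=\frac1{|\V|}\sum_{o\in\V}\delta_{(G_r(H),o)}.
\]
Weak convergence is denoted by $\rightsquigarrow$.

\begin{fact}[Portmanteau theorem {\cite[Theorem 2.1]{Bil}}]\label{fact:port}
Borel probability measures on a metric space satisfy $\nu_n\rightsquigarrow\nu$ if and only if $\liminf_n\nu_n(O)\ge\nu(O)$ for every open set $O$.
\end{fact}

\subsection{The \texorpdfstring{$d$}{d}-block Galton--Watson measure}\label{sec:gw}
Attach independent Poisson$(\lambda)$ variables $X_u$ to the finite words $u$ over the alphabet $\N\times[d]$. Grow a graph from the empty word $\varnothing$, which is the root and forms generation $0$. A vertex $u$ has the children $u(j,a)$ with $1\le j\le X_u$ and $a\in[d]$, and each set
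\[
Q_{u,j}=\{u,u(j,1),\dots,u(j,d)\},\qquad 1\le j\le X_u,
\]
is made complete, with edges of weight one. Below, the word \emph{clique} refers only to these sets. The resulting rooted graph is $GW_d$, and its law $\nu_{d,\lambda}$ is the \emph{$d$-block Galton--Watson measure}.

For $t\ge0$, a \emph{$t$-pattern} $T$ is a possible outcome of this construction once the vertices of generations $0,\dots,t$ have had their children. These vertices are called \emph{inner} and form the set $I(T)$. We write $c_u$ for the value of $X_u$ at $u\in I(T)$, and $|T|$ for the number of all vertices of $T$. Patterns keep their labels, so we do not identify isomorphic ones. There are countably many patterns, and the outcome $T$ has probability
\begin{equation}\label{eq:pi}
\pi(T)=\prod_{u\in I(T)}e^{-\lambda}\frac{\lambda^{c_u}}{c_u!}.
\end{equation}
On this outcome the $t$-ball of $GW_d$ is $T_t$, the subgraph of $T$ induced by $I(T)$.

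\subsection{The spectrum of adjacency operators}
The adjacency operator of a locally finite weighted graph $G$ acts on the finitely supported functions in $\ell^2(V(G))$ by
\[
(A_Gf)(v)=\sum_{u\sim v}w(u,v)f(u).
\]
If $A_G$ is essentially self-adjoint, $\mu_{G,o}$ denotes the spectral measure of its closure $\overline{A_G}$ at the unit vector $\one_o$. We set $\mu_{\nu_{d,\lambda}}=\E[\mu_{GW_d,\varnothing}]$. Section \ref{sec:spectral} shows that this is well defined.

\section{Main results}\label{sec:results}

\begin{assumption}\label{assum}
The integers $1\le r<k$ and the number $\lambda>0$ are fixed, $d=\binom kr-1$, and $p=p(n)\in[0,1]$ satisfies
\[
\binom{n-r}{k-r}p\to\lambda\quad\text{as }n\to\infty.
\]
The hypergraphs $H_n\in H(n,k,p)$, $n\ge k$, are defined on one probability space, with arbitrary dependence between different values of $n$.
\end{assumption}

The first result is \cite[Theorem 3.3]{AP}. Its case $r=1$ is \cite[Theorem 3.1]{AP}.

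\begin{thm}\label{thm:main}
Under Assumption \ref{assum}, almost surely
\[
U_r(H_n)\rightsquigarrow\nu_{d,\lambda}\quad\text{as }n\to\infty.
\]
\end{thm}

The second result is \cite[Theorem 3.5]{AP}.

\begin{thm}\label{thm:spec}
Under Assumption \ref{assum}, let $N=\binom nr$ and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of the weighted adjacency matrix of $G_r(H_n)$. Then almost surely
\[
\frac1N\sum_{i=1}^N\delta_{\lambda_i}\rightsquigarrow\mu_{\nu_{d,\lambda}}\quad\text{as }n\to\infty.
\]
\end{thm}

The line graph of the $m$-dimensional Linial--Meshulam complex $Y_m(n,p)$ is $G_m(H_n)$ with $H_n\in H(n,m+1,p)$. For $m=1$ it is $\mathcal G(n,p)$. Taking $k=m+1$ and $r=m$ therefore recovers the classical case and the convergence theorems of \cite{AKS}.

\begin{cor}
Fix $m\ge1$ and suppose $np\to\lambda\in(0,\infty)$. Almost surely, the line graph of $Y_m(n,p)$ has local weak limit $\nu_{m,\lambda}$ and limiting spectral measure $\mu_{\nu_{m,\lambda}}$.
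\end{cor}

\section{Convergence of the \texorpdfstring{$r$}{r}-set line graphs}\label{sec:local}

In this section we prove Theorem \ref{thm:main}. We identify each $k$-set with the family of its $r$-subsets, and call this family a \emph{block}. Thus a block consists of $d+1\ge2$ elements of $\V$, and a hypergraph is a set of blocks. Put
\[
N=\binom nr,\qquad D=\binom{n-r}{k-r},\qquad \eta=\frac{k-r}{n-r}.
\]
Every element of $\V$ lies in $D$ blocks. Two distinct elements lie together in at most $\binom{n-r-1}{k-r-1}=\eta D$ blocks, since their union has at least $r+1$ points. Fix a total order on $\V$ and a total order on the blocks.

\begin{df}
Let $T$ be a pattern and $o\in\V$. A \emph{copy of $T$ at $o$} is an injection $\phi$ from the vertices of $T$ to $\V$, with $\phi(\varnothing)=o$, which maps every clique onto a block and respects the orders:
\[
\phi(Q_{u,1})<\dots<\phi(Q_{u,c_u}),\qquad \phi(u(j,1))<\dots<\phi(u(j,d))
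\]
for all $u\in I(T)$ and $j\le c_u$. The copy is \emph{exact in $H$} if the blocks of $H$ that meet $\phi(I(T))$ are precisely the images of the cliques of $T$. Let $Z_T(H)$ be the number of $o\in\V$ at which $T$ has an exact copy in $H$.
\end{df}

\begin{lem}\label{lem:exact}
Given $H$, $o$ and $t$, there is at most one pair $(T,\phi)$ in which $T$ is a $t$-pattern and $\phi$ is a copy of $T$ at $o$ that is exact in $H$. For such a pair, $\phi$ maps the neighbours of each inner vertex $u$ onto the neighbours of $\phi(u)$ in $G_r(H)$, and $(G_r(H),o)_t\cong T_t$.
\end{lem}

\begin{proof}
Let $u$ be inner. By exactness and injectivity, the blocks of $H$ containing $\phi(u)$ are the images of the cliques containing $u$. These cliques are $Q_{u,1},\dots,Q_{u,c_u}$ and, if $u\ne\varnothing$, the clique in which $u$ is a child. So once $\phi$ is known up to the generation of $u$, the hypergraph $H$ and the two orders determine $c_u$ and the images of the children of $u$. Uniqueness follows by induction.

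The same description gives the claim about neighbours. It also shows that all edges at $\phi(u)$ have weight one, because each edge of $T$ lies in a single clique. Hence the restriction of $\phi$ to $I(T)$ is an isomorphism of $t$-balls.
\end{proof}

The theorem follows from the next two propositions.

\begin{prop}[Lower bound in expectation]\label{prop:mean}
Under Assumption \ref{assum}, every pattern $T$ satisfies
\[
\liminf_{n\to\infty}\frac{\E[Z_T(H_n)]}{N}\ge\pi(T).
\]
\end{prop}

\begin{prop}[Concentration]\label{prop:conc}
Under Assumption \ref{assum}, for every pattern $T$ and every $\eps>0$ there is $c>0$ such that, for all $n\ge k$,
\[
\Prob\big(|Z_T(H_n)-\E[Z_T(H_n)]|\ge\eps N\big)\le2e^{-cN}.
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $N\ge n$, and there are countably many patterns. By the two propositions and the first Borel--Cantelli lemma, almost surely
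\[
\liminf_{n\to\infty}Z_T(H_n)/N\ge\pi(T)\quad\text{for all patterns }T.
\]
Fix an outcome with this property and an open set $O\subseteq\Gw$. Let $O_t$ be the set of $g$ such that every rooted graph with the same $t$-ball as $g$ lies in $O$. Membership of $O_t$ depends only on the $t$-ball, and $O_t$ increases to $O$. Summing over $t$-patterns, and using Lemma \ref{lem:exact} and Fatou's lemma, we get
\[
\liminf_{n\to\infty}U_r(H_n)(O)\ge\liminf_{n\to\infty}\sum_{T:\,T_t\in O_t}\frac{Z_T(H_n)}N\ge\sum_{T:\,T_t\in O_t}\pi(T)=\nu_{d,\lambda}(O_t).
\]
Now let $t\to\infty$ and apply Fact \ref{fact:port}.
\end{proof}

\subsection{The lower bound in expectation}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
Let $s=|T|$, take $n$ so large that $s\eta<1$, and fix $o\in\V$. We build copies of $T$ at $o$, treating the inner vertices in order of generation.

At $u$, pick $c_u$ blocks containing $\phi(u)$, one after another, so that each meets the blocks picked earlier in the construction only in $\phi(u)$. There are at most $s$ vertices to avoid, and each excludes at most $\eta D$ blocks. So every pick can be made in at least $(1-s\eta)D$ ways. Forgetting the order of the picks leaves at least $((1-s\eta)D)^{c_u}/c_u!$ sets of blocks. Each set gives one extension of $\phi$ to the children of $u$ that respects the orders, and different sets give different extensions. Thus the number of copies of $T$ at $o$ is at least
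\[
\prod_{u\in I(T)}\frac{((1-s\eta)D)^{c_u}}{c_u!}.
\]

A given copy is exact when its $\sum_uc_u$ blocks are present and the other blocks meeting $\phi(I(T))$ are absent. There are at most $D|I(T)|$ of the latter. By Lemma \ref{lem:exact}, these events are disjoint for different copies at $o$. Summing over the copies and averaging over $o$ gives
\[
\frac{\E[Z_T(H_n)]}{N}\ge\prod_{u\in I(T)}(1-p)^D\,\frac{((1-s\eta)Dp)^{c_u}}{c_u!}.
\]
Since $\eta\to0$, $D\to\infty$ and $Dp\to\lambda$, the right side tends to \eqref{eq:pi}.
\end{proof}

\subsection{Concentration}
A function of finitely many $\{0,1\}$-valued variables is \emph{$C$-Lipschitz} if changing one variable changes its value by at most $C$. We regard $Z_T$ as a function of the indicators of the blocks.

\begin{lem}\label{lem:lip}
For a $t$-pattern $T$, the function $Z_T$ is $C$-Lipschitz with $C=(d+1)|T|^t$.
\end{lem}

\begin{proof}
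Let $s=|T|$, and let $H$ and $H'$ differ in one block $b$. Suppose that $o$ is counted by $Z_T(H)$, with exact copy $\phi$, but not by $Z_T(H')$. Exactness of $\phi$ depends only on the blocks meeting $\phi(I(T))$, so $\phi(u)\in b$ for some inner $u$. The images of $u$ and its ancestors form a path in $G_r(H)$ from a vertex of $b$ to $o$. This path has length at most $t$, and by Lemma \ref{lem:exact} each of its vertices has at most $s-1$ neighbours in $G_r(H)$.

In any graph, at most $\sum_{j=0}^t(s-1)^j\le s^t$ paths with these two properties start at a given vertex. So there are at most $(d+1)s^t$ such $o$, and $Z_T(H)-Z_T(H')\le C$. Exchanging $H$ and $H'$ completes the proof.
\end{proof}

\begin{lem}\label{lem:mgf}
Let $\xi=(\xi_1,\dots,\xi_M)$ have independent Bernoulli$(p)$ coordinates, and let $f$ be $C$-Lipschitz. Then, for $|\theta|\le1/C$,
\[
\E\big[e^{\theta(f(\xi)-\E[f(\xi)])}\big]\le e^{\theta^2C^2pM}.
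\]
\end{lem}

\begin{proof}
We use induction on $M$, the case $M=0$ being trivial. With $\xi'=(\xi_1,\dots,\xi_{M-1})$, write $f(\xi)=g(\xi')+a(\xi')(\xi_M-p)$, where
\[
g=pf(\cdot,1)+(1-p)f(\cdot,0),\qquad a=f(\cdot,1)-f(\cdot,0).
\]
Then $|a|\le C$, and $g$ is $C$-Lipschitz with the same mean as $f$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E\big[e^{\theta a(\xi')(\xi_M-p)}\,\big|\,\xi'\big]\le1+\theta^2C^2p\le e^{\theta^2C^2p}.
\]
Now apply the induction hypothesis to $g$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conc}]
Let $L=\sup_nDp<\infty$. The number of blocks is $M=ND/(d+1)$, so $pM\le LN$. Take $C$ from Lemma \ref{lem:lip} and put $\theta=\min\{1/C,\eps/(2C^2L)\}$. By Markov's inequality and Lemma \ref{lem:mgf}, applied with $\theta$ and with $-\theta$, the probability in question is at most
\[
2e^{-\theta\eps N+\theta^2C^2LN}\le2e^{-\theta\eps N/2}.\qedhere
\]
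\end{proof}

The proof of Theorem \ref{thm:main} is now complete.

\begin{rem}
The structure of $r$-sets and $k$-sets entered only through $N$, $D$ and $\eta$. Fix $d\ge1$, and for each $n$ take any $(d+1)$-uniform $D$-regular hypergraph on $N\ge n$ vertices whose maximum codegree is $o(D)$. Keep its hyperedges independently with probability $p$, where $Dp\to\lambda\in(0,\infty)$, and weight each pair of vertices by the number of retained hyperedges containing it. The same proof shows that these weighted graphs have local weak limit $\nu_{d,\lambda}$ almost surely.
\end{rem}

\section{Spectral measures of the line graphs}\label{sec:spectral}

We deduce Theorem \ref{thm:spec} from Theorem \ref{thm:main}, using two textbook facts.

\begin{fact}[{\cite[Section VIII.2 and Theorem X.12]{RS}}]\label{fact:sa}
A densely defined symmetric operator $A$ is essentially self-adjoint if and only if $A+i$ and $A-i$ have dense range. In that case, for every $z\in\CC\setminus\R$, the range of $A-z$ is dense and $\|(\overline A-z)^{-1}\|\le1/|\operatorname{Im}z|$. Adding a bounded symmetric operator preserves essential self-adjointness.
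\end{fact}

\begin{fact}[{\cite[Theorem 2.4.4]{AGZ}}]\label{fact:st}
If $\mu_n$ and $\mu$ are probability measures on $\R$, and $\int(x-z)^{-1}d\mu_n(x)\to\int(x-z)^{-1}d\mu(x)$ for every $z\in\CC\setminus\R$, then $\mu_n\rightsquigarrow\mu$.
\end{fact}

Let $\mathbb S$ be the set of $(G,o)\in\Gw$ for which $A_G$ is essentially self-adjoint. It contains all finite graphs. It is a Borel set, because by Fact \ref{fact:sa} it is the intersection over $j\ge1$ of the open sets given by the following condition: for both signs and every $v$ within distance $j$ of $o$, some finitely supported $f$ satisfies $\|(A_G\pm i)f-\one_v\|<1/j$.

\begin{lem}\label{lem:sa}
For all $d\ge1$ and $\lambda>0$, we have $\nu_{d,\lambda}(\mathbb S)=1$.
\end{lem}

\begin{proof}
Let $X$ be Poisson$(\lambda)$, and choose $\kappa\in\N$ with $\E[dX\one_{\{X>\kappa\}}]<1$. Call a clique $Q_{u,j}$ \emph{heavy} if $X_u>\kappa$, and \emph{light} otherwise. Write $A_{GW_d}=A'+A''$, where $A'$ comes from the heavy cliques and $A''$ from the light ones. The light cliques form a graph of maximum degree at most $d(\kappa+1)$, so $A''$ is bounded.

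Each component of the graph of $A'$ consists of some vertex $u$ and its descendants through heavy cliques. For each of the countably many words $u$, these descendants form a Galton--Watson process with offspring $dX\one_{\{X>\kappa\}}$, which is subcritical. So almost surely all components are finite, and $A'$ is a direct sum of finite symmetric matrices. Then the ranges of $A'\pm i$ contain all finitely supported functions, and Fact \ref{fact:sa} gives the result.
\end{proof}

\begin{lem}\label{lem:cont}
For $z\in\CC\setminus\R$, the function
\[
s_z(G,o)=\big\langle(\overline{A_G}-z)^{-1}\one_o,\one_o\big\rangle=\int\frac{d\mu_{G,o}(x)}{x-z}
\]
is bounded and continuous on $\mathbb S$.
\end{lem}

\begin{proof}
By Fact \ref{fact:sa}, $|s_z|\le1/|\operatorname{Im}z|$. Given $(G,o)\in\mathbb S$ and $\eps>0$, choose a finitely supported $f$ with $\|(A_G-z)f-\one_o\|<\eps$. Choose $t$ so that $f$ is supported in the $(t-1)$-ball. The function $(A_G-z)f$ is then supported in the $t$-ball and determined by it. So the same inequality holds in every $(G',o')\in\mathbb S$ with an isomorphic $t$-ball, once $f$ is transported by the isomorphism. Applying the resolvent of $G'$ gives $|s_z(G',o')-f(o)|\le\eps/|\operatorname{Im}z|$. This holds for $(G,o)$ as well, so $|s_z(G',o')-s_z(G,o)|\le2\eps/|\operatorname{Im}z|$.
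\end{proof}

By Lemma \ref{lem:cont} and Fact \ref{fact:st}, the map $(G,o)\mapsto\mu_{G,o}$ is weakly continuous on $\mathbb S$. Together with Lemma \ref{lem:sa}, this shows that $\mu_{\nu_{d,\lambda}}$ is a well-defined probability measure.

\begin{proof}[Proof of Theorem \ref{thm:spec}]
Fix an outcome for which $U_r(H_n)\rightsquigarrow\nu_{d,\lambda}$. All these measures are carried by $\mathbb S$, so by Fact \ref{fact:port} the convergence also holds on the subspace $\mathbb S$. For every $z\in\CC\setminus\R$, Lemma \ref{lem:cont} gives
\begin{align*}
\frac1N\sum_{i=1}^N\frac1{\lambda_i-z}&=\frac1N\operatorname{Tr}\,(A_{G_r(H_n)}-z)^{-1}=\int s_z\,dU_r(H_n)\\
&\longrightarrow\int s_z\,d\nu_{d,\lambda}=\int\frac{d\mu_{\nu_{d,\lambda}}(x)}{x-z}.
\end{align*}
The theorem follows from Fact \ref{fact:st}.
\end{proof}

\end{document}
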